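# Sharp concentration for Markov chain induced martingales and the failure of Talagrand's inequality under a spectral gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the Bernstein inequality of Wu, Wei and Rinaldo for Markov chain induced martingales can be improved when only the spectral gap $1-\lambda$ of the chain is known. In the Euclidean norm, it improves to a dimension-free inequality of Talagrand's form, with the increment bound $F$ replaced by $F/\sqrt{1-\lambda}$. We also compute the worst-case exponential rate of the far tail exactly, for every $\lambda$.

In general norms, Talagrand's inequality is false. It fails for reversible chains with exponentially small $\lambda$, and for norms arbitrarily close to the Euclidean one. We find its optimal replacement: with probability $1-e^{-t}$, the norm of the martingale is at most a constant multiple of $t/\log t$ times its mean plus $Ft/(1-\lambda)$. Consequently, the best constant in Talagrand's inequality for $n$ steps has order $\sqrt{n/\log n}$. The counterexample applies to temporal difference errors over a class of VC dimension two.

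## 1 Introduction

Guarantees for learning from a single trajectory rest on concentration inequalities for Markov chains. Bounds that involve only the spectral gap are especially useful, because the gap can stay bounded away from zero on state spaces so large that the chain does not mix within the sample. Such bounds are known for scalar sums (Lezaud, 1998; León and Perron, 2004; Jiang et al., 2018; Fan et al., 2021) and for matrix sums (Neeman et al., 2024; Kachaiev, 2026).

Wu, Wei and Rinaldo (2025) proved one for vector-valued martingales $S_n=\sum_{i\le n}f_i(s_{i-1},s_i)$ and used it to analyze temporal difference (TD) learning. Suppose that the chain is stationary, that $\|f_i\|_2\le F$, and that $S_n$ has covariance $\Gamma$. Their Theorem 3.1 gives, with probability $1-e^{-t}$,
$$\|S_n\|_2\lesssim\sqrt{t\operatorname{Tr}\Gamma}+F\Big(\frac n{1-\lambda}\Big)^{1/4}t^{3/4}+Ft.\tag{1}$$
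The Gaussian approximation questions in that paper have since received much attention; see, for example, Fang et al. (2026) and Zhang and Xie (2026). Our subject is the concentration bound (1).

The natural benchmark is Talagrand's (1996) inequality. In Bousquet's (2002) form, it states that for i.i.d. centered summands bounded by $F$ in *any* norm, with probability $1-e^{-t}$,
$$\|S_n\|\le\mathbb E\|S_n\|+\sqrt{2t\,(\sigma^2+2F\,\mathbb E\|S_n\|)}+Ft/3.\tag{2}$$
Here $\sigma^2$ is the largest variance of a norm-one linear functional of $S_n$. Markovian versions of (2) and of McDiarmid's inequality exist, but their constants involve uniform mixing or regeneration (Samson, 2000; Adamczak, 2008; Paulin, 2015; Dedecker and Gouëzel, 2015). We know of no earlier work that decides whether a spectral gap suffices for (2). We show that the answer depends on the norm.

**Summary of the contributions.** Our first results concern the Euclidean norm.

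- Theorem 3.1 strengthens (1) to an inequality of the form (2).
- Theorem 3.2 finds the exact worst-case slope in $t$ of the extreme quantiles. The formula changes at $\lambda=1/2$ and is asymptotic to $\sqrt{2/(1-\lambda)}$ as $\lambda\to1$.

Our remaining results show where such improvements stop.

- Theorem 3.3 constructs martingales that violate (2) by a polynomial factor in $n$, in dimension polynomial in $n$. It also shows that (2) fails for nearly Euclidean norms.
- Theorem 3.4 gives a matching upper bound for every norm. Corollary 3.5 deduces that the loss in Talagrand's inequality has exact order $\sqrt{n/\log n}$.
- Corollary 4.1 transfers both bounds to TD errors over a function class.

**Notation.** We write $\|\cdot\|_2$ for the Euclidean norm, $\|\cdot\|$ for a general norm with dual $\|\cdot\|_*$, and $\|\cdot\|_{\rm op}$ for operator norms on Hilbert spaces. Relative entropy is $\mathrm{KL}$. The letter $C$ and the symbols $\lesssim,\asymp$ refer to universal constants.

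## 2 Markov chain induced martingales

Let $(s_i)_{i\ge0}$ be a Markov chain on a Borel space $\mathcal S$, with kernel $P$ and stationary law $\mu$. Write $\mu(g)=\int g\,d\mu$, and let $\Pi$ map $g$ to the constant function $\mu(g)$. Unless stated otherwise, $s_0\sim\mu$.

**Assumption 2.1.** On $L^2(\mu)$, we have $\|P-\Pi\|_{\rm op}\le\lambda$ for some $\lambda\in(0,1)$. We set $\kappa=1-\lambda$.

**Assumption 2.2.** The functions $f_1,\dots,f_n:\mathcal S^2\to\mathbb R^d$ are bounded and measurable, and $\int f_i(s,s')P(s,ds')=0$ for all $s$.

This is the setting of Wu et al. (2025), and reversibility is not assumed. Define
$$S_k=\sum_{i=1}^kf_i(s_{i-1},s_i),\qquad V_i(s)=\int f_i(s,s')f_i(s,s')^\top P(s,ds'),\qquad\Gamma=\sum_{i=1}^n\mu(V_i).$$
In their notation, $\Gamma=n\Sigma_n$. The *weak variance* for a norm $\|\cdot\|$ is
$$\sigma^2=\sup\{\xi^\top\Gamma\xi:\|\xi\|_*\le1\}.$$
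For the Euclidean norm, $\sigma^2=\|\Gamma\|_{\rm op}$ and $\mathbb E\|S_n\|_2^2=\operatorname{Tr}\Gamma$.

## 3 Main results

Section 3.1 treats the Euclidean norm and Section 3.2 treats general norms. All proofs are in the appendices.

### 3.1 Bounds in the Euclidean norm

**Theorem 3.1 (Talagrand-type inequality).** *Let Assumptions 2.1 and 2.2 hold with $\|f_i\|_2\le F$. Let $s_0\sim\nu$, where $d\nu/d\mu\in L^p(\mu)$ for some $p\in(1,\infty]$ with conjugate exponent $q$. For $\delta\in(0,1)$, set*
$$t=\log\frac1\delta,\qquad\bar t=q\log\frac{\|d\nu/d\mu\|_{L^p(\mu)}}{\delta},\qquad b=\frac F{\sqrt{1-\lambda}},\qquad R=\sqrt{\operatorname{Tr}\Gamma}+b\sqrt{\bar t}.$$
*Then, with probability at least $1-\delta$,*
$$\|S_n\|_2\le R+\sqrt{2\|\Gamma\|_{\rm op}\,t}+b\sqrt{2t\bar t}+4\sqrt{bRt}+F\big(\sqrt t+t/3\big).\tag{3}$$

The proof is in Appendix B.1. For $t\ge1$, the bound implies
$$\Big\|\frac{S_n}n\Big\|_2\lesssim\sqrt{\frac{\operatorname{Tr}\Sigma_n}n}+\sqrt{\frac{\|\Sigma_n\|_{\rm op}\,t}n}+\frac{F\sqrt{t\bar t}}{n\sqrt{1-\lambda}}.$$
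For a stationary chain we may take $\bar t=t$. The middle term of (1) is then the geometric mean of $Ft/\sqrt{1-\lambda}$ and the Azuma bound $F\sqrt{nt}$, so it is never smaller than both.

A remainder of order $n^{-1}$ is not itself new. Kachaiev et al. (2026) obtain one for kernel mean embeddings by applying a scalar Bernstein inequality to the predictable quadratic variation. The additional content of (3) lies in separating the trace from the confidence level, and in the constants. The coefficients $1$ and $\sqrt2$ of the two variance terms cannot be lowered, as Gaussian limits show. The next theorem addresses the term linear in $t$.

Let $\mathsf Q_\lambda(v,t)$ be the supremum of the $(1-e^{-t})$-quantile of $\|S_n\|_2$. The supremum runs over all $n$ and $d$, all stationary chains satisfying Assumption 2.1, and all functions satisfying Assumption 2.2 with $\|f_i\|_2\le1$ and $\operatorname{Tr}\Gamma\le v$. Let
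$$I(x)=\tfrac{1+x}2\log(1+x)+\tfrac{1-x}2\log(1-x),$$
which increases from $0$ to $\log2$ on $[0,1]$.

**Theorem 3.2 (Exact slope of the tail).** *Fix $\lambda\in(0,1)$, and let $x_\lambda\in(0,1]$ solve $I(x_\lambda)=\min\{\log(1/\lambda),\log2\}$. For every $v>0$,*
$$\lim_{t\to\infty}\frac{\mathsf Q_\lambda(v,t)}t=c(\lambda):=\frac{x_\lambda}{\log(1/\lambda)}.$$
*The limit is unchanged if we restrict to finite chains, $d=1$ and $f_1=\dots=f_n$.*

The proof is in Appendix B.2. Since $I(x)=x^2/2+O(x^4)$,
$$c(\lambda)=\sqrt{2/(1-\lambda)}+O(\sqrt{1-\lambda})\qquad\text{as }\lambda\to1.$$
For a stationary chain, the coefficient of $Ft$ in (3) is $\sqrt{2/(1-\lambda)}+1/3$. It is therefore optimal up to an additive $1/3+o(1)$.

For $\lambda\le1/2$, the slope is $1/\log(1/\lambda)$. This is also the slope for the time spent in a rare state, so in this range the martingale property brings no gain.

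For $\lambda>1/2$, the obvious candidate is a chain that lingers in a rare state and tosses fair coins there. Each visit has a finite exponential moment of order $\beta$ as long as $\lambda\cosh\beta<1$, which corresponds to only half of $c(\lambda)$ as $\lambda\to1$. Our extremal chain is instead a random walk with drift, in which the same unlikely coins both increase the martingale and keep the chain in the rare set.

### 3.2 Bounds in general norms

Theorem 3.1 might suggest that (2) always survives, with constants depending on $\lambda$. It does not.

**Theorem 3.3 (Failure of Talagrand's inequality).** *There is a universal constant $C$ with the following property. Let $n\ge2$. For each of (a) and (b), there are a finite reversible chain satisfying Assumption 2.1 with $\lambda=e^{-2n}$, a norm on $\mathbb R^d$ with $d\le Cn^6$, and a function $f=f_1=\dots=f_n$ satisfying Assumption 2.2, such that $\|f\|\le1$, $\sigma^2\le1/n$, and the stated conclusion holds.*

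*(a) For any given $t\in[2,n]$,*
$$\mathbb E\|S_n\|\le C\,\frac{n\log t}t\qquad\text{and}\qquad\mathbb P\Big(\|S_n\|\ge\frac{n-1}2\Big)>e^{-t}.$$

*(b) For any given $\varepsilon\in(0,1)$, the norm satisfies $(1-\varepsilon)\|x\|_2\le\|x\|\le\|x\|_2$, and*
$$\mathbb P\Big(\|S_n\|\ge(\mathbb E\|S_n\|^2)^{1/2}+\frac{\varepsilon\sqrt n}C-C\Big)\ge\frac13.$$

In the situation of (b), Theorem 3.1 allows the Euclidean norm an excess of only $O(n^{1/4})$ over its root mean square at a fixed confidence level. Thus an arbitrarily small fixed distortion of the norm destroys that conclusion.

The construction, given in Appendix C.1, uses a random walk on an expander of large girth. A fraction of order $t/n$ of the vertices is marked. The norm measures the largest overlap of the trajectory with a short path that avoids the marks. Such a path cannot leave the trajectory and rejoin it. The norm is therefore essentially the longest run between two marks, a statistic studied by Erdős and Rényi (1970), and it is poorly concentrated.

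This example is the worst possible.

**Theorem 3.4 (Optimal inequality for general norms).** *Let Assumption 2.1 hold. Let $f_1,\dots,f_n$ be measurable, not necessarily centered, with $\|f_i\|\le F$ in some norm on $\mathbb R^d$. Suppose that $\mathbb P(\max_{k\le n}\|S_k\|>\mathsf M)\le1/2$. Then, for every $t\ge2$, with probability at least $1-e^{-t}$,*
$$\max_{k\le n}\|S_k\|\le C\Big(\frac t{\log t}\,\mathsf M+\frac{Ft}{1-\lambda}\Big).\tag{4}$$
*Under Assumption 2.2, one may take $\mathsf M=2\,\mathbb E\|S_n\|$.*

The bound contains neither $\log n$ nor $\log d$. By Theorem 3.3(a), the factor $t/\log t$ cannot be reduced, even when the weak variance is negligible. Appendix C.3 shows that the factor $1/(1-\lambda)$ is also needed, even for martingales.

The proof, in Appendix C.2, adapts the restarting argument of Hoffmann-Jørgensen (1974). For independent *unbounded* summands, a factor $t/\log t$ appears in the sharp forms of his inequality (Talagrand, 1989; Klass and Nowicki, 2000). Here it is forced by dependence, although the summands are bounded. The new difficulty is that a restart may occur at an unfavorable state. We use the spectral gap to bound the total time spent in such states.

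Let $K_n$ be the smallest constant such that
$$\mathbb P\Big(\|S_n\|>K_n\Big[\mathbb E\|S_n\|+\sigma\sqrt{\tfrac t{1-\lambda}}+\tfrac{Ft}{1-\lambda}\Big]\Big)\le e^{-t}$$
for all $t\ge2$, all $\lambda$, all finite-dimensional norms, and all stationary chains and functions satisfying Assumptions 2.1 and 2.2 with $\|f_i\|\le F$. For i.i.d. summands, (2) shows that the corresponding constant is bounded.

**Corollary 3.5.** *For $n\ge4$, we have $K_n\asymp\sqrt{n/\log n}$.*

## 4 Application to TD errors over a function class

Consider a Markov reward process with reward $r$ and discount factor $\gamma$. For a candidate value function $U$, the TD error at step $i$ is $r(s_{i-1})+\gamma U(s_i)-U(s_{i-1})$. It differs from the Bellman residual at $s_{i-1}$ by $\gamma\{U(s_i)-PU(s_{i-1})\}$. The accumulated sampling noise, uniformly over a class $\mathcal U$, is thus governed by
$$Z_n(\mathcal U)=\sup_{U\in\mathcal U}\Big|\sum_{i=1}^n\{U(s_i)-PU(s_{i-1})\}\Big|.$$
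For the linear class $\{\phi^\top\theta:\|\theta\|_2\le1\}$ with bounded features, this is a Euclidean norm, and Theorem 3.1 applies. Nonlinear classes behave differently, even very simple ones.

**Corollary 4.1.** *(a) Under Assumption 2.1, for every finite class $\mathcal U$ of $[0,1]$-valued functions and every $t\ge2$, with probability at least $1-e^{-t}$,*
$$Z_n(\mathcal U)\lesssim\frac t{\log t}\,\mathbb EZ_n(\mathcal U)+\frac t{1-\lambda}.$$

*(b) For $2\le t\le n$, there are a finite reversible chain with $\lambda=e^{-2n}$ and a class $\mathcal U$ of indicators, of VC dimension at most two, such that $\mu(U)\le e^{-n}$ for all $U\in\mathcal U$ and*
$$\mathbb EZ_n(\mathcal U)\lesssim\frac{n\log t}t,\qquad\mathbb P\big(Z_n(\mathcal U)\ge n-1\big)>e^{-t}.$$
*Part (b) remains true when $PU(s_{i-1})$ is replaced by $\mu(U)$.*

The case $t=2$ has two further consequences. First, the uniform error of the empirical means is at least $1-1/n$ with constant probability. Hence no uniform convergence rate can depend on the VC dimension and the spectral gap alone. Second, the statistic $\max_U\sum_iU(s_i)$ has bounded differences, yet by (16) below its variance has order $n^2$. McDiarmid's inequality therefore has no version with constants depending only on the gap.

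## 5 Discussion and future directions

A spectral gap yields concentration of Talagrand's form in the Euclidean norm, and only the weaker bound (4) in general norms. This is consistent with results based on mixing times, because the chain in Theorem 3.3 has not mixed after $n$ steps.

Several questions remain. We do not know whether the constant in Corollary 3.5 becomes bounded when the norm is restricted to $\ell_r$, for a fixed finite $r\ne2$. We have not optimized the dimension in Theorem 3.3. Finally, the extremal chains in Theorem 3.2 are not reversible when $\lambda>1/2$, and we have not determined the exact slope for reversible chains.

## Appendix A. Preliminary facts

### A.1 Entropy inequalities

Let $h=\mathrm{KL}(\mathbb Q\|\mathbb P)$. We use the chain rule for relative entropy and three standard inequalities (see Boucheron et al., 2013):
$$\mathbb E_{\mathbb Q}X\le h+\log\mathbb E_{\mathbb P}e^X,\tag{5}$$
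$$\sqrt{\mathbb E_{\mathbb Q}X}\le\sqrt{\mathbb E_{\mathbb P}X}+\sqrt h\qquad\text{if }0\le X\le1,\tag{6}$$
$$\mathbb E_{\mathbb Q}X\le\sqrt{2h\,\mathbb E_{\mathbb P}X^2}+h/3\qquad\text{if }|X|\le1\text{ and }\mathbb E_{\mathbb P}X=0.\tag{7}$$
Inequality (6) follows from $\int(\sqrt{d\mathbb Q}-\sqrt{d\mathbb P})^2\le h$. Inequality (7) follows from (5) and the bound $\log\mathbb E_{\mathbb P}e^{\theta X}\le\theta^2\mathbb E_{\mathbb P}X^2/(2-2\theta/3)$ for $0<\theta<3$.

We pass from entropy to tails as in Marton (1996).

**Conditioning principle.** If $\mathbb E_{\mathbb Q}X\le y$ whenever $\mathrm{KL}(\mathbb Q\|\mathbb P)\le t$, then $\mathbb P(X>y)\le e^{-t}$. Otherwise $\mathbb Q=\mathbb P(\cdot\mid X>y)$ would contradict the hypothesis.

### A.2 Two facts about Markov chains

Let $\mathbb P_\nu$ denote the law of $(s_0,\dots,s_n)$ when $s_0\sim\nu$. Both lemmas below are proved in Appendix D. The first is a variant of known Chernoff bounds, proved with the operator comparison of León and Perron (2004) and Fan et al. (2021).

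**Lemma A.1.** *Let Assumption 2.1 hold. For $g_0,\dots,g_n:\mathcal S\to[0,1]$, put $G=\sum_ig_i(s_i)$ and $a=\sum_i\mu(g_i)$. If $0<\theta<\log(1/\lambda)$ and $z=1-e^{-\theta}$, then*
$$\log\mathbb E_\mu e^{\theta G}\le\frac{\kappa z}{\kappa-z}\,a.\tag{8}$$
*Consequently, for every law $\mathbb Q$ on $\mathcal S^{n+1}$,*
$$\sqrt{\mathbb E_{\mathbb Q}G}\le\sqrt a+\sqrt{\mathrm{KL}(\mathbb Q\|\mathbb P_\mu)/\kappa}.\tag{9}$$

**Lemma A.2.** *Let $K$ be a substochastic matrix on a finite set $B$, and let $m$ be a positive probability vector with $mK\le m$. For $\epsilon\in(0,1]$, define a kernel on $B\cup\{o\}$ by*
$$P(y,y')=K(y,y'),\qquad P(o,y')=\epsilon\,(m-mK)(y')\qquad(y,y'\in B),$$
*sending all remaining mass to $o$. Then $\mu=(\delta_o+\epsilon m)/(1+\epsilon)$ is stationary, and*
$$\|P-\Pi\|_{\rm op}\le\|K\|_{L^2(m)\to L^2(m)}+2\sqrt\epsilon.$$

### A.3 Expanders of large girth

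**Theorem A.3 (Lubotzky et al., 1988).** *Let $p_1<p_2$ be primes congruent to $1$ modulo $4$, with $p_1$ a quadratic residue modulo $p_2$. There is a $(p_1+1)$-regular graph on $p_2(p_2^2-1)/2$ vertices with girth at least $2\log_{p_1}p_2$. Its adjacency matrix has the simple eigenvalue $p_1+1$, and all its other eigenvalues lie in $[-2\sqrt{p_1},2\sqrt{p_1}]$.*

**Theorem A.4 (Linnik, 1944).** *For every integer $k\ge2$, the least prime congruent to $1$ modulo $k$ is at most $k^C$.*

## Appendix B. Proofs of results for the Euclidean norm

### B.1 Proof of Theorem 3.1

By scaling, take $F=1$. Fix $\mathbb Q$ with $\mathrm{KL}(\mathbb Q\|\mathbb P_\nu)\le t$. By the conditioning principle, it suffices to bound $\mathbb E_{\mathbb Q}\|S_n\|_2$ by the right side of (3).

**Step 1: entropy relative to the stationary chain.** Let $\rho=d\nu/d\mu$. For $p<\infty$, inequality (5) gives
$$(p-1)\,\mathbb E_{\mathbb Q}\log\rho(s_0)\le t+p\log\|\rho\|_{L^p(\mu)}.$$
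Hence
$$\mathrm{KL}(\mathbb Q\|\mathbb P_\mu)=\mathrm{KL}(\mathbb Q\|\mathbb P_\nu)+\mathbb E_{\mathbb Q}\log\rho(s_0)\le\bar t.$$
For $p=\infty$ the same bound is immediate.

Put $W=\sum_iV_i(s_{i-1})$. Since $0\le\operatorname{Tr}V_i\le1$, inequality (9) yields
$$(\mathbb E_{\mathbb Q}\operatorname{Tr}W)^{1/2}\le R.\tag{10}$$

**Step 2: martingale and drift under $\mathbb Q$.** Let $Q_i$ be the conditional law of $s_i$ given $s_0,\dots,s_{i-1}$ under $\mathbb Q$. Set
$$h_i=\mathrm{KL}\big(Q_i\,\|\,P(s_{i-1},\cdot)\big),\qquad a_i=\int f_i(s_{i-1},s')\,Q_i(ds').$$
The chain rule gives $\mathbb E_{\mathbb Q}\sum_ih_i\le t$.

The vectors $f_i(s_{i-1},s_i)-a_i$ are martingale differences under $\mathbb Q$. Apply (6) conditionally to $\|f_i\|_2^2$, and then use Minkowski's inequality and (10). This gives
$$\mathbb E_{\mathbb Q}\Big\|S_n-\sum_ia_i\Big\|_2\le\Big(\mathbb E_{\mathbb Q}\sum_i\|f_i(s_{i-1},s_i)\|_2^2\Big)^{1/2}\le R+\sqrt t.\tag{11}$$

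By (7), simultaneously for all unit vectors $u$,
$$\langle u,a_i\rangle\le\sqrt{2h_i\,u^\top V_i(s_{i-1})u}+h_i/3.$$
Sum over $i$, apply Cauchy–Schwarz, and maximize over $u$. Taking expectations, we obtain
$$\mathbb E_{\mathbb Q}\Big\|\sum_ia_i\Big\|_2\le\sqrt{2t\,\mathbb E_{\mathbb Q}\|W\|_{\rm op}}+t/3.\tag{12}$$

**Step 3: the top eigenvalue of $W$.** We perturb a random direction by Gaussian noise, as in Catoni and Giulini (2017) and Zhivotovskiy (2024). Draw the path from $\mathbb Q$, and let $u$ be a measurably chosen top unit eigenvector of $W$. Let $\zeta\sim\mathcal N(0,I_d)$ be independent of the path, and set $w=u+\tau\zeta$ for some $\tau>0$.

The joint law of the path and $w$ has entropy at most $\bar t+1/(2\tau^2)$ relative to $\mathbb P_\mu\otimes\mathcal N(0,\tau^2I_d)$. Let $\mathbb Q^w$ be the law of the path given $w$. Applying the chain rule in the other order gives
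$$\mathbb E\,\mathrm{KL}(\mathbb Q^w\|\mathbb P_\mu)\le\bar t+1/(2\tau^2).$$
Let $G^w=\sum_i\min\{w^\top V_i(s_{i-1})w,1\}$. Apply (9) to $\mathbb Q^w$ for each fixed $w$, and then Minkowski's inequality in $w$:
$$(\mathbb EG^w)^{1/2}\le(\mathbb E\,w^\top\Gamma w)^{1/2}+b\sqrt{\bar t+\frac1{2\tau^2}}\le\|\Gamma\|_{\rm op}^{1/2}+\tau R+b\sqrt{\bar t}+\frac b{\sqrt2\,\tau}.$$
Since $\|V_i^{1/2}u\|_2\le1$, we have
$$\|V_i^{1/2}u\|_2\le\min\{\|V_i^{1/2}w\|_2,1\}+\tau\|V_i^{1/2}\zeta\|_2.$$
Minkowski's inequality and (10) now give $(\mathbb E_{\mathbb Q}\|W\|_{\rm op})^{1/2}\le(\mathbb EG^w)^{1/2}+\tau R$. Optimizing over $\tau$, we find
$$(\mathbb E_{\mathbb Q}\|W\|_{\rm op})^{1/2}\le\|\Gamma\|_{\rm op}^{1/2}+b\sqrt{\bar t}+2^{5/4}\sqrt{bR}.$$
Insert this into (12) and add (11). Since $2^{7/4}<4$, this proves (3). ∎

### B.2 Proof of Theorem 3.2

Write $L=\log(1/\lambda)$. We use the identity $I(x)=\beta x-\log\cosh\beta$, valid for $x=\tanh\beta$.

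**Upper bound.** Keep the notation of Appendix B.1, with $\nu=\mu$ and $\bar t=t$. Fix $\beta>0$ and $\theta\in(0,L)$.

A centered variable with $|X|\le1$ satisfies $\log\mathbb Ee^{\beta X}\le\min\{\log\cosh\beta,\ e^\beta\mathbb EX^2\}$. Applying (5) conditionally, in the direction of $a_i$, therefore gives
$$\beta\|a_i\|_2\le h_i+g_{i-1}(s_{i-1})\log\cosh\beta,\qquad g_{i-1}=\min\Big\{1,\frac{e^\beta\operatorname{Tr}V_i}{\log\cosh\beta}\Big\}.$$
We have $\sum_i\mu(g_{i-1})\le e^\beta v/\log\cosh\beta$. By (5) and (8),
$$\mathbb E_{\mathbb Q}\sum_ig_{i-1}(s_{i-1})\le t/\theta+O(1).$$
Here and in the next display, the implied constants depend only on $\beta,\theta,\lambda,v$. Together with (11), this yields, for $t\ge1$,
$$\mathbb E_{\mathbb Q}\|S_n\|_2\le\frac t\beta\Big(1+\frac{\log\cosh\beta}\theta\Big)+O(\sqrt t).$$
Use the conditioning principle, let $t\to\infty$, and then let $\theta\uparrow L$. We obtain
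$$\limsup_{t\to\infty}\frac{\mathsf Q_\lambda(v,t)}t\le\frac{L+\log\cosh\beta}{\beta L}.$$
If $\lambda>1/2$, the choice $\tanh\beta=x_\lambda$ makes the right side equal to $x_\lambda/L$. If $\lambda\le1/2$, letting $\beta\to\infty$ gives $1/L$.

**Lower bound for $\lambda\le1/2$.** Fix $\lambda'\in(0,\lambda)$. Apply Lemma A.2 with $B=\{1\}$, $K=\lambda'$ and $\epsilon=v/n$. For large $n$, Assumption 2.1 holds. Set
$$f(1,1)=1,\qquad f(1,o)=-\lambda'/(1-\lambda'),\qquad f(o,\cdot)=0.$$
Then Assumption 2.2 holds, $|f|\le1$, and $\Gamma\le n\mu(B)\le v$. Moreover,
$$\mathbb P(S_n=n)\ge\frac v{2n}(\lambda')^n.$$
Take $n=\lfloor(1-\eta)t/\log(1/\lambda')\rfloor$, with $\eta>0$ small. For large $t$, this probability exceeds $e^{-t}$. Letting $\eta\downarrow0$ and $\lambda'\uparrow\lambda$ proves the bound.

**Lower bound for $\lambda>1/2$.** Fix a rational $x\in(x_\lambda,1)$ with denominator $k$, and let $\tanh\beta=x$. Put
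$$r=\lceil2\sqrt n\rceil,\qquad B=k^{-1}\mathbb Z\cap[0,2r],\qquad m(y)\propto e^{-2\beta y}.$$
From $y\in B$, the matrix $K$ tosses a fair sign $\xi$ and moves to $y+\xi-x$. It kills the walk if this point lies outside $B$.

Concavity of $\tanh$ on $[0,\infty)$ gives $\log\cosh2\beta=\int_0^{2\beta}\tanh u\,du\le2\beta x$. Hence
$$mK\le e^{-2\beta x}\cosh(2\beta)\,m\le m.$$
After conjugation by $\sqrt m$, the matrix $K$ is a sum of two truncated shifts, with coefficients $\frac12e^{\beta(\pm1-x)}$. Its norm on $L^2(m)$ is therefore at most
$$e^{-\beta x}\cosh\beta=e^{-I(x)}<\lambda.$$
Apply Lemma A.2 with $\epsilon=v/n$. Assumption 2.1 holds for large $n$.

From any $y\in B$, at most one sign leads to $o$. Thus the transition determines the sign. Let $f$ equal that sign on transitions from $B$, and let $f=0$ otherwise. Then Assumption 2.2 holds, $|f|\le1$, and $\Gamma\le v$.

Consider the event
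$$E=\Big\{\Big|\sum_{i\le j}(\xi_i-x)\Big|\le r\text{ for all }j\le n\Big\}.$$
For independent signs of mean $x$, Kolmogorov's inequality gives $E$ probability at least $3/4$. On $E$, the likelihood ratio of fair signs to these biased signs is
$$\exp\Big(-\beta\sum_i\xi_i+n\log\cosh\beta\Big)\ge e^{-nI(x)-\beta r}.$$
If $s_0=r$ and $E$ occurs, the chain stays in $B$ and $S_n\ge xn-r$. Also,
$$\mu(r)\ge\frac v{2n}(1-e^{-2\beta/k})e^{-2\beta r}.$$
Consequently, for fixed $x$ and $v$,
$$\mathbb P(S_n\ge xn-r)\ge\exp\{-nI(x)-O(\sqrt n)\}.$$
Taking $n=\lfloor(1-\eta)t/I(x)\rfloor$ gives $\liminf_t\mathsf Q_\lambda(v,t)/t\ge(1-\eta)x/I(x)$. Finally, let $\eta\downarrow0$ and $x\downarrow x_\lambda$. ∎

## Appendix C. Proofs of results for general norms

### C.1 Proof of Theorem 3.3

**Step 1: the chain.** Let $p_1$ be the least prime congruent to $1$ modulo $4\lceil e^{4n}\rceil$. Let $p_2$ be the least prime congruent to $1$ modulo $4p_1^n$. By quadratic reciprocity, $p_1$ is a square modulo $p_2$.

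Let $\mathcal S$ be the vertex set of the graph in Theorem A.3, and let $P$ be its simple random walk. The chain is reversible and $\mu$ is uniform. By Theorems A.3 and A.4,
$$\|P-\Pi\|_{\rm op}\le\frac2{\sqrt{p_1}}\le\lambda:=e^{-2n},\qquad\text{girth}>2n,\qquad4e^{4n}<p_1<|\mathcal S|\le e^{Cn^2}.$$
Let $\mathcal E$ be the event that $s_1,\dots,s_n$ never backtracks. Then $\mathbb P(\mathcal E^c)\le n/p_1$, and on $\mathcal E$ these vertices form a simple path. Note that $n\lambda+n/p_1\le e^{-n}$.

**Step 2: the longest run.** Choose any $A\subset\mathcal S$ with
$$\alpha:=\mu(A)\in\Big[\frac t{8n},\frac t{4n}\Big].$$
Let $M$ denote multiplication by $\mathbf 1_{A^c}$. The probability that $k$ given consecutive states avoid $A$ is $\langle1,M(PM)^{k-1}1\rangle_\mu$. Replacing the factors $P$ by $\Pi$ one at a time shows that
$$\big|\mathbb P(s_{j+1},\dots,s_{j+k}\notin A)-(1-\alpha)^k\big|\le k\lambda.\tag{13}$$

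Let $\mathcal P$ consist of all singletons, together with the vertex sets of all simple paths that have at most $n$ vertices and avoid $A$. Define
$$Z=\max_{\pi\in\mathcal P}\sum_{i=1}^n\mathbf 1_\pi(s_i).$$
The union of two simple paths with at most $n$ vertices each contains no cycle, because the girth exceeds $2n$. Their common vertices therefore form a subpath of each. It follows that, on $\mathcal E$,
$$Z=\max\{1,\ \text{length of the longest run of consecutive }i\in\{1,\dots,n\}\text{ with }s_i\notin A\}.$$

Since $(1-\alpha)^n\ge e^{-2\alpha n}\ge e^{-t/2}$ and $2\le t\le n$, inequality (13) gives
$$\mathbb P(Z=n)\ge e^{-t/2}-e^{-n}>e^{-t}.\tag{14}$$

Next take $k=\lceil2\alpha^{-1}\log t\rceil$. Any run of length $2k$ contains one of the $\lfloor n/k\rfloor$ windows $\{jk+1,\dots,(j+1)k\}$. Since $n/k\le t$,
$$\mathbb P(Z\ge2k)\le\frac nke^{-\alpha k}+e^{-n}\le\frac1t+e^{-n}.$$
Therefore
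$$\mathbb EZ\le2k+\frac nt+ne^{-n}\lesssim\frac{n\log t}t.\tag{15}$$

**Step 3: the martingale and the norm.** Let $\eta=1/(4n^2)$. Choose unit vectors $g(s)\in\mathbb R^d$, for $s\in\mathcal S$, whose pairwise inner products have absolute value at most $\eta$. By Hoeffding's inequality and a union bound, normalized random sign vectors have this property with positive probability once $d>4\eta^{-2}\log|\mathcal S|$. Thus $d\le Cn^6$ suffices.

Replace $\mathbb R^d$ by the span of these vectors, and set
$$\xi_\pi=\sum_{s\in\pi}g(s),\qquad\|x\|_{\mathcal P}=\max_{\pi\in\mathcal P}|\langle\xi_\pi,x\rangle|,\qquad f(s,s')=\tfrac12\{g(s')-Pg(s)\}.$$
This defines a norm because $\mathcal P$ contains all singletons. The function $f$ satisfies Assumption 2.2.

We have $|\langle\xi_\pi,g(s)\rangle-\mathbf 1_\pi(s)|\le n\eta$ and $P(s,\pi)\le n/p_1$. Hence
$$\big|2\langle\xi_\pi,f(s,s')\rangle-\mathbf 1_\pi(s')\big|\le2n\eta+n/p_1\le1/n.$$
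It follows that $\|f\|_{\mathcal P}\le1$ and $\big|2\|S_n\|_{\mathcal P}-Z\big|\le1$.

The dual unit ball is the convex hull of the vectors $\pm\xi_\pi$, so
$$\sigma^2\le\frac n2\Big(\frac n{|\mathcal S|}+\frac1{n^2}\Big)\le\frac1n.$$
Part (a) now follows from (14) and (15).

**Step 4: nearly Euclidean norms.** Take $t=2$, and define
$$\|x\|=(1-\varepsilon)\|x\|_2+\varepsilon\,\|x\|_{\mathcal P}/\sqrt{2n}.$$
Since $\|\xi_\pi\|_2^2\le n+n^2\eta\le2n$, this norm lies between $(1-\varepsilon)\|x\|_2$ and $\|x\|_2$. In particular, $\|f\|\le\|f\|_2\le1$.

We have $\Gamma\preceq\frac n4\mu(gg^\top)$. Bounding the operator norm by the Frobenius norm gives
$$\sigma^2\le\|\Gamma\|_{\rm op}\le\frac n4\big(|\mathcal S|^{-1}+\eta^2\big)^{1/2}\le\frac1n.$$

By enlarging $C$, we may assume $n\ge12$. Then
$$\mathbb P(\mathcal E\cap\{Z=n\})\ge1-n\alpha-\frac n{p_1}\ge\frac13,\qquad\mathbb P\Big(Z\le\frac{2n}3\Big)\ge1-e^{-1/16}-e^{-n}\ge\frac1{20}.\tag{16}$$
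For the second bound, apply (13) to the indices in $(n/3,2n/3]$, of which there are at least $n/4$. A visit to $A$ at such an index forces $Z\le2n/3$ on $\mathcal E$.

We have $\|Pg(s)\|_2^2\le1/p_1+\eta\le2\eta$, so $\|\sum_iPg(s_{i-1})\|_2\le1$. On $\mathcal E$, we also have $\big|\|\sum_ig(s_i)\|_2^2-n\big|\le1/4$. Define
$$Y=(1-\varepsilon)\sqrt n+\varepsilon Z/\sqrt{2n}.$$
Then $2\|S_n\|$ differs from $Y$ by at most $3$ on $\mathcal E$, and by at most $3n$ everywhere. Their difference is therefore bounded in $L^2$ by a universal constant.

Let $y$ be the value of $Y$ when $Z=n$, so that $0\le Y\le y$. By (16), $\mathbb EY\le y-\varepsilon\sqrt n/(60\sqrt2)$. Hence
$$(\mathbb EY^2)^{1/2}\le\sqrt{y\,\mathbb EY}\le\frac{y+\mathbb EY}2\le y-\frac{\varepsilon\sqrt n}{120\sqrt2}.$$
On the other hand, $2\|S_n\|\ge y-3$ with probability at least $1/3$. This proves (b). ∎

### C.2 Proof of Theorem 3.4

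Take $F=1$. Let $\mathcal B[j,k]$ be the event that $\|S_{i'}-S_i\|>2\mathsf M$ for some $j\le i\le i'\le k$. It depends only on $s_j,\dots,s_k$, and $\mathbb P(\mathcal B[0,n])\le1/2$. Set
$$m=144+\lceil\sqrt t\rceil,\qquad\ell=\lceil\kappa^{-1}\log m\rceil,$$
so that $\lambda^\ell\le1/m$.

**Step 1: blocks on which a large increment is unlikely.** The function $\varphi(k)=\mathbb P(\mathcal B[0,k])$ is nondecreasing. Partition $\{0,\dots,n\}$ according to the value of $\lfloor m\varphi(k)\rfloor$. This gives at most $m$ integer intervals, which we call blocks. Each block $[a,a']$ satisfies $\varphi(a')-\varphi(a)\le1/m$.

Call $J=[a+\ell,a']$ the *core* of the block. If it is nonempty, put $E=\mathcal B[0,a]^c$ and $E'=\mathcal B[a+\ell,a']$. Then
$$\mathbb P(E)\ge1/2,\qquad\mathbb P(E\cap E')\le\varphi(a')-\varphi(a)\le1/m.$$
By the Markov property, the covariance of $\mathbf 1_E$ and $\mathbf 1_{E'}$ equals that of $\mathbb P(E\mid s_a)$ and $\mathbb P(E'\mid s_{a+\ell})$. Its absolute value is at most $\lambda^\ell/4$. Consequently,
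$$\mathbb P(E')\le2\Big(\frac1m+\frac1{4m}\Big)\le\frac3m.$$

**Step 2: unfavorable states are rare.** For $k\in J$, define
$$\psi_k(s)=\mathbb P(\mathcal B[k,a']\mid s_k=s),\qquad D_k=\{s:\psi_k(s)>6/m\},\qquad N_J=\sum_{k\in J}\mathbf 1_{D_k}(s_k).$$
Since $\psi_k\ge P\psi_{k+1}$, the process $(\psi_k(s_k))_{k\in J}$ is a nonnegative supermartingale. Its initial mean is at most $3/m$. The maximal inequality gives $\mathbb P(N_J=0)\ge1/2$.

The spectral gap gives
$$\operatorname{Var}N_J\le\sum_{j,k\in J}\lambda^{|j-k|}\sqrt{\mu(D_j)\mu(D_k)}\le\frac2\kappa\,\mathbb EN_J.$$
Since also $\operatorname{Var}N_J\ge\mathbb P(N_J=0)(\mathbb EN_J)^2$, we conclude that
$$\sum_{k\in J}\mu(D_k)=\mathbb EN_J\le4/\kappa.$$
This bound does not depend on the length of $J$, which is why no $\log n$ appears in (4).

Call a time $k$ *safe* if it lies in a core and $s_k\notin D_k$. At most $m\ell$ times lie outside the cores. Apply (9) and the conditioning principle to the indicators of all the sets $D_k$. With probability at least $1-e^{-t-1}$, the number $N_0$ of unsafe times satisfies
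$$N_0\le m\ell+\frac{8m+2(t+1)}\kappa\lesssim\frac t\kappa.\tag{17}$$

**Step 3: restarting at safe times.** Move a pointer from $k=0$ until it passes $n$. If $k$ is unsafe, move it to $k+1$. If $k$ is safe and its block ends at $a'$, begin a *trial*:

- If $\mathcal B[k,a']$ does not occur, the trial succeeds and the pointer moves to $a'+1$.
- Otherwise, the trial fails and the pointer moves to the first $j$ for which $\mathcal B[k,j]$ occurs.

Each trial begins at a stopping time, by which the outcomes of all earlier trials are known. By the strong Markov property, each trial fails with conditional probability at most $6/m$.

There is at most one success per block. So if the total number $N_1$ of trials is at least $m+r$, then at least $r$ of the first $m+r$ trials fail. Since $m\ge144$,
$$\mathbb P(N_1\ge m+r)\le\binom{m+r}r\Big(\frac6m\Big)^r\le2^m\Big(\frac{12}m\Big)^r\le e^mm^{-r/2}.$$
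Choose $r=\lceil2(m+t+1)/\log m\rceil$. With probability at least $1-e^{-t-1}$,
$$N_1\le m+r\lesssim t/\log t.\tag{18}$$

**Step 4: completing the proof.** During a trial, including its final step, the partial sums stay within $2\mathsf M+1$ of their value at its start. A move from an unsafe time changes the sum by at most $1$. Therefore
$$\max_{k\le n}\|S_k\|\le(2\mathsf M+1)N_1+N_0.$$
Now (4) follows from (17), (18) and $2e^{-t-1}\le e^{-t}$.

Under Assumption 2.2, the process $\|S_k\|$ is a submartingale. Doob's inequality then permits $\mathsf M=2\,\mathbb E\|S_n\|$. ∎

### C.3 Necessity of the last term in (4)

Fix $\lambda'\in(0,\lambda)$. Apply Lemma A.2 with $B=\{-1,1\}$, uniform $m$, all entries of $K$ equal to $\lambda'/2$, and $\epsilon=1/n$. Assumption 2.1 holds for large $n$.

Let $e_1,\dots,e_n$ be the standard basis of $\ell_1^n$. Set $f_i(y,y')=y'e_i$ for $y,y'\in B$, and $f_i=0$ otherwise. Then Assumption 2.2 holds, and
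$$\mathbb E\|S_n\|_1\le1,\qquad\mathbb P(\|S_n\|_1=n)\ge\frac{(\lambda')^n}{2n}.$$
As in Appendix B.2, the worst quantile is at least $(1-o(1))\,t/\log(1/\lambda)$ as $t\to\infty$. For $\lambda\ge1/2$, this has order $t/(1-\lambda)$. The first term of (4) is only $O(t/\log t)$. ∎

### C.4 Proof of Corollary 3.5

Let $t_n=\sqrt{n\log n}$, which lies in $[2,n]$.

For $2\le t\le t_n$, Theorem 3.4 gives the required inequality with constant $Ct/\log t\lesssim\sqrt{n/\log n}$. For $t>t_n$, use the deterministic bound $\|S_n\|\le nF\le(n/t_n)Ft$. This proves the upper bound.

For the lower bound, use Theorem 3.3(a) with $t=t_n$. The bracket in the definition of $K_n$ is then $O(t_n)$, while the quantile is at least $(n-1)/2$. Hence $K_n\gtrsim n/t_n$. ∎

### C.5 Proof of Corollary 4.1

Part (a) is Theorem 3.4 in the norm of $\ell_\infty(\mathcal U)$, with $F=1$.

For (b), take the chain of Appendix C.1 and $\mathcal U=\{\mathbf 1_\pi:\pi\in\mathcal P\}$. Both $P(s,\pi)$ and $\mu(\pi)$ are at most $n/p_1\le e^{-n}$. With either centering, therefore, $|Z_n(\mathcal U)-Z|\le1$. The two estimates follow from (14) and (15).

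Finally, suppose that some member of $\mathcal P$ contains three given vertices. One of them lies between the other two on that path. By the girth property, every member containing the outer two also contains the middle one. Hence no three vertices are shattered. ∎

## Appendix D. Proofs of supporting lemmas

### D.1 Proof of Lemma A.1

Let $\widehat P=\lambda\,\mathrm{Id}+\kappa\Pi$ and $O=\Pi+(P-\Pi)/\lambda$. Since $P\Pi=\Pi P=\Pi$, we have
$$P=\widehat P^{1/2}O\widehat P^{1/2},\qquad\|O\|_{\rm op}\le1,\qquad\widehat P^{1/2}1=1.$$
Let $M_i$ denote multiplication by $e^{\theta g_i}$. Then
$$\mathbb E_\mu e^{\theta G}=\langle1,M_0PM_1\cdots PM_n1\rangle_\mu\le\prod_i\|\widehat P^{1/2}M_i\widehat P^{1/2}\|_{\rm op}=\prod_i\|M_i^{1/2}\widehat PM_i^{1/2}\|_{\rm op}.$$

Fix $i$ and write $g=g_i$. The assumption on $\theta$ gives $z<\kappa$. Set
$$y=\frac{z\,\mu(g)}{\kappa-z},\qquad r=1+\kappa y,\qquad w=re^{-\theta g}-\lambda>0.$$
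We claim that the $i$th factor is at most $r$. This is equivalent to $\widehat P\preceq rM_i^{-1}$, that is, to
$$\kappa\,\mu(u)^2\le\mu(wu^2)\qquad\text{for all }u\in L^2(\mu).$$
By Cauchy–Schwarz, it suffices to show that $\mu(1/w)\le1/\kappa$.

Pointwise,
$$\frac{r-\lambda}{w}\le\frac{1-\lambda}{e^{-\theta g}-\lambda}\le1+\frac{zg}{\kappa-z}.$$
The first inequality holds because the ratio is nonincreasing in $r\ge1$. The second is the chord bound on $[0,1]$ for the convex function
$$x\mapsto\frac\kappa{e^{-\theta x}-\lambda}=\kappa\sum_{j\ge0}\lambda^je^{(j+1)\theta x}.$$
Integrating gives $\mu(1/w)\le(1+y)/(r-\lambda)=1/\kappa$, as claimed. Since $r\le e^{\kappa y}$, multiplying over $i$ proves (8).

For $0<\theta<\kappa$, use (5), (8) and $z\le\theta$ to obtain
$$\mathbb E_{\mathbb Q}G\le\frac{\mathrm{KL}(\mathbb Q\|\mathbb P_\mu)}\theta+\frac a{1-\theta/\kappa}.$$
The infimum over $\theta$ is the square of the right side of (9). ∎

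### D.2 Proof of Lemma A.2

On $B$, we have
$$(\delta_o+\epsilon m)P=\epsilon(m-mK)+\epsilon mK=\epsilon m.$$
Conservation of mass gives the corresponding identity at $o$. Thus $\mu$ is stationary.

Let $u,u'\in L^2(\mu)$ have mean zero and norm one. Then
$$|u(o)|\,\mu(o)=|\mu(u\mathbf 1_B)|\le\sqrt{\mu(B)},$$
so $\|u\mathbf 1_{\{o\}}\|_{L^2(\mu)}\le\sqrt\epsilon$. The same holds for $u'$. Since $P$ is a contraction on $L^2(\mu)$,
$$|\langle u,Pu'\rangle_\mu|\le|\langle u\mathbf 1_B,P(u'\mathbf 1_B)\rangle_\mu|+2\sqrt\epsilon\le\|K\|_{L^2(m)\to L^2(m)}+2\sqrt\epsilon.$$
Taking the supremum over $u$ and $u'$ completes the proof. ∎
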